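\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\LUT}{\mathbf{LUT}}
\newcommand{\SLUT}{\mathbb{LUT}}
\newcommand{\Thm}{\mathbf{Thm}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\lr}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{Unknowable Truths: Completeness without a Complexity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truth is unknowable for an agent if no truthful public announcement of an
epistemic formula makes her know it. Fan gave an infinitary proof system for this
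notion and showed that it is sound and complete over reflexive frames. His proof,
like the proof for arbitrary public announcement logic that it adapts, rests on a
specially designed complexity order on formulas. We give a simpler, self-contained
proof of the same theorem. We label the states of a model with maximal consistent
theories, and observe that labellings can be updated along with models. The truth
lemma then follows by induction on subformulas, with one case for each connective.
\end{abstract}

\section{Introduction}

This article concerns the completeness of the logic of unknowable truths. In that
logic, due to Fan~\cite{Fan}, a proposition is an {\em unknowable truth} for an
agent if it is true and remains unknown to her whichever true epistemic formula is
publicly announced. The main theorem of~\cite{Fan} says that a proof system $\SLUT$,
which has one infinitary rule, derives exactly the formulas valid on reflexive
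frames.

The difficulty lies in the truth lemma. To evaluate an announcement $[\psi]\phi$ one
has to leave the canonical model, so an induction hypothesis about $\phi$ in the
canonical model does not apply. In public announcement logic one can avoid the
problem by eliminating all announcements first. This route is not available in
$\SLUT$, which has no reduction axiom for unknowable truths.

In the literature, the problem has been treated mainly for arbitrary public
announcement logic (APAL). In~\cite{APAL}, the truth lemma is stated for restrictions
of the canonical model by finite sequences of announcements. The induction there has
a gap, which is repaired in~\cite{Balbiani} by a complexity measure that also counts
the formulas in the sequence. The simplest proof we know is that of Balbiani and van
Ditmarsch~\cite{BvD}. It stays inside the canonical model, pushes announcements
inwards by the reduction axioms, and justifies this by a lexicographic order built
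from a quantifier depth and a weighted size. Its truth lemma has thirteen cases. The
method is taken up in e.g.~\cite{DKO,GA}, and also in~\cite{Fan}, where it requires
two measures, a list of ten groups of inequalities, and eleven cases.

In this paper we dispense with the measures, the inequalities and the case analysis
on the formula following an announcement. We call an assignment of maximal consistent
theories to the states of a model a {\em labelling} if it is correct for
propositional variables and for knowledge. The canonical model has a labelling, and a
short calculation turns a labelling of a model into a labelling of its update. Hence
the truth lemma, stated for all labellings at once, has just the six cases of the
grammar, four of which are immediate. Neither sequences of announcements nor the
axiom that composes two announcements play any role.

Several ingredients are not new. Admissible forms and theories closed under an
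infinitary rule come from Goldblatt~\cite{Goldblatt}, by way of~\cite{APAL}. Our
proof of Lindenbaum's Lemma is a version of the standard argument for countably many
rule instances, cf.~\cite{Goldblatt,Segerberg}. The plan of proving a truth lemma for
updated models is that of~\cite{APAL}, and labellings are akin to the familiar
Hintikka structures. Wang and Cao~\cite{WangCao} prove completeness of public
announcement logic by treating announcements as transitions between maximal
consistent sets. Closest to our key step, Prop.~\ref{prop.update}, are Lemmas~8
and~10 of~\cite{BvD}, which record the syntactic facts behind it, although the truth
lemma of that paper goes by the complexity order. Our contribution is to use these
facts to show that labellings survive updates, and to see that this makes the order
unnecessary. All the results we need are proved below.

We proceed as follows. Section~\ref{sec.language} recalls the language and its
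interpretation. Section~\ref{sec.soundness} recalls the proof system, proves it
sound, and establishes two facts about theories. Section~\ref{sec.completeness}
contains the new completeness proof, and Section~\ref{sec.conclusion} closes with
some comments.

\section{Syntax and Semantics}\label{sec.language}

The definitions of this section are those of~\cite{Fan}. Fix a countably infinite set
$\BP$ of propositional variables and a finite set $\Ag$ of agents.

\begin{definition}
The language $\LUT$ is given by the grammar
\[
\phi::= p\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi\mid[\phi]\phi\mid U_i\phi
\qquad(p\in\BP,\ i\in\Ag).
\]
The formulas built with $\neg$, $\land$ and the $K_i$ alone form the epistemic
language $\EL$.
\end{definition}

We read $U_i\phi$ as saying that $\phi$ is true but unknowable for $i$. The symbols
$\top,\bot,\to,\lra$ are the usual abbreviations.

\begin{definition}
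A {\em model} $\M=\lr{S,\{R_i\mid i\in\Ag\},V}$ consists of a nonempty set $S$,
reflexive relations $R_i$ on $S$, and a valuation $V:\BP\to\mathcal{P}(S)$. Truth is
defined by
\[
\begin{array}{|lll|}
\hline
\M,s\vDash p & \iff & s\in V(p)\\
\M,s\vDash\neg\phi & \iff & \M,s\nvDash\phi\\
\M,s\vDash\phi\land\psi & \iff & \M,s\vDash\phi\text{ and }\M,s\vDash\psi\\
\M,s\vDash K_i\phi & \iff & \M,t\vDash\phi\text{ whenever }sR_it\\
\M,s\vDash[\psi]\phi & \iff & \M,s\vDash\psi\text{ implies }\M|_\psi,s\vDash\phi\\
\M,s\vDash U_i\phi & \iff & \M,s\vDash\phi\text{ and }
   \M,s\vDash[\psi]\neg K_i\phi\text{ for all }\psi\in\EL\\
\hline
\end{array}
\]
where $\M|_\psi$ is the restriction of $\M$ to the states at which $\psi$ is true. A
formula is {\em valid}, written $\vDash\phi$, if it is true in every pointed model
$(\M,s)$.
\end{definition}

Note that the restriction of a model to a nonempty set of states is again a model. We
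abbreviate
\[
U_i^\psi\phi\ :=\ \phi\land[\psi]\neg K_i\phi,
\]
so that the last clause becomes
\begin{equation}\label{eq.sem}
\M,s\vDash U_i\phi\iff\M,s\vDash U_i^\psi\phi\text{ for all }\psi\in\EL.
\end{equation}

\section{Axiomatization and Soundness}\label{sec.soundness}

The infinitary rule of Fan's system may be applied inside certain contexts, which we
describe first.

\begin{definition}[Admissible forms]
A {\em prefix} $O$ is one of the expressions `$\psi\to$', `$K_i$' and `$[\psi]$',
where $\psi\in\LUT$ and $i\in\Ag$. Accordingly, $O\phi$ is the formula
$\psi\to\phi$, $K_i\phi$ or $[\psi]\phi$. The {\em admissible forms} are given by
$\eta::=\sharp\mid O\eta$, and $\eta(\phi)$ is the result of putting $\phi$ for the
placeholder $\sharp$ in $\eta$.
\end{definition}

\begin{definition}
The system $\SLUT$ of~\cite{Fan} has the axioms
\[
\begin{array}{ll@{\qquad}ll}
\text{PL} & \text{instances of tautologies} &
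\text{AP} & [\psi]p\lra(\psi\to p)\\
\text{K} & K_i(\phi\to\psi)\to(K_i\phi\to K_i\psi) &
\text{AN} & [\psi]\neg\phi\lra(\psi\to\neg[\psi]\phi)\\
\text{KA} & [\chi](\phi\to\psi)\to([\chi]\phi\to[\chi]\psi) &
\text{AC} & [\psi](\phi\land\chi)\lra([\psi]\phi\land[\psi]\chi)\\
\text{T} & K_i\phi\to\phi &
\text{AK} & [\psi]K_i\phi\lra(\psi\to K_i[\psi]\phi)\\
\text{AU} & U_i\phi\to U_i^\psi\phi\quad(\psi\in\EL) &
\text{AA} & [\psi][\chi]\phi\lra[\psi\land[\psi]\chi]\phi
\end{array}
\]
and the rules
\[
\text{MP}\ \frac{\phi\quad\phi\to\psi}{\psi}\qquad
\text{GEN}\ \frac{\phi}{K_i\phi}\qquad
\text{GENA}\ \frac{\phi}{[\chi]\phi}\qquad
\text{RU}\ \frac{\eta(U_i^\psi\phi)\text{ for all }\psi\in\EL}{\eta(U_i\phi)}.
\]
We write $\Thm$ for the least set that contains the axioms and is closed under the
rules, and $\vdash\phi$ for $\phi\in\Thm$.
\end{definition}

\begin{proposition}\label{prop.sound}
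If $\vdash\phi$, then $\vDash\phi$.
\end{proposition}

\begin{proof}
For each prefix $O$ and pointed model $(\M,s)$, there is a set $X$ of pointed models
such that, for all $\chi$, we have $\M,s\vDash O\chi$ iff $\chi$ is true throughout
$X$. For $K_i$, take $\{(\M,t)\mid sR_it\}$. For `$\psi\to$' and $[\psi]$, take
$\{(\M,s)\}$ and $\{(\M|_\psi,s)\}$ respectively if $\M,s\vDash\psi$, and
$\emptyset$ otherwise. Thus K and KA are valid, and GEN and GENA preserve validity.
By iteration, such a set $X$ exists for every admissible form, so by~\eqref{eq.sem}
RU preserves truth at $(\M,s)$. AU is valid by~\eqref{eq.sem} and T by reflexivity,
while PL and MP are clear.

In the five remaining axioms, both sides are true wherever $\psi$ is false. Where
$\psi$ is true, AP, AN, AC and AK restate the truth clauses for $p$, $\neg$, $\land$
and $K_i$ in $\M|_\psi$. Finally, AA holds because the states satisfying $\chi$ in
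$\M|_\psi$ are exactly those satisfying $\psi\land[\psi]\chi$ in $\M$.
\end{proof}

For completeness we need sets of formulas that respect the infinitary rule.

\begin{definition}[Theories]
A {\em theory} is a set $x$ of formulas that includes $\Thm$ and is closed under MP
and RU. It is {\em consistent} if $\bot\notin x$, and {\em maximal} if it contains
$\phi$ or $\neg\phi$ for each $\phi$.
\end{definition}

Clearly $\Thm$ is a theory. By PL and MP, we may reason propositionally inside any
theory. In particular, the only inconsistent theory is the whole of $\LUT$, and
membership in a maximal consistent theory obeys the truth tables. By AU, and by RU
with $\eta=\sharp$, every theory $x$ satisfies the counterpart of~\eqref{eq.sem}:
\begin{equation}\label{eq.syn}
U_i\phi\in x\iff U_i^\psi\phi\in x\text{ for all }\psi\in\EL.
\end{equation}

\begin{proposition}[cf.~{\cite[Lemma~3]{BvD}}]\label{prop.prefix}
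If $x$ is a theory and $O$ is a prefix, then $x/O:=\{\phi\mid O\phi\in x\}$ is a
theory.
\end{proposition}

\begin{proof}
If $\vdash\phi$, then $\vdash O\phi$, by propositional reasoning, GEN or GENA. So
$\Thm\subseteq x/O$. Next, $O(\phi\to\chi)\to(O\phi\to O\chi)$ is an instance of PL,
K or KA, so $x/O$ is closed under MP. Lastly, $x/O$ is closed under RU for the form
$\eta$ because $x$ is closed under RU for the form $O\eta$.
\end{proof}

When $O$ is `$\psi\to$', we write $x+\psi$ for $x/O$. By propositional reasoning,
$x+\psi$ includes $x\cup\{\psi\}$, and $x+\neg\psi$ is consistent if $\psi\notin x$.

\begin{lemma}[Lindenbaum's Lemma]\label{lem.lindenbaum}
If $x$ is a theory and $\phi\notin x$, then $\phi\notin y$ for some maximal
consistent theory $y\supseteq x$.
\end{lemma}

\begin{proof}
An instance of RU is determined by a form, an agent and a formula, so we can list all
instances of MP and RU as $r_0,r_1,\dots$. Put $x_0=x+\neg\phi$. If some premise of
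$r_n$ is missing from $x_n$, choose such a premise $\pi$ and put
$x_{n+1}=x_n+\neg\pi$; otherwise put $x_{n+1}=x_n$. This gives an increasing chain of
consistent theories. Its union $y$ includes $x$, and contains neither $\bot$ nor any
formula together with its negation. In particular $\phi\notin y$.

Suppose that all premises of $r_n$ are in $y$. Then none was negated at step $n$, so
all are in $x_n$, and so is the conclusion. Hence $y$ is a theory. For maximality,
given $\chi$, let $r_n$ be the instance of MP with premises $\chi$ and $\chi\to\bot$.
One of these is missing from the consistent theory $x_n$. So $y$ contains $\neg\chi$
or $\neg(\chi\to\bot)$, and in the latter case it contains $\chi$.
\end{proof}

\section{Completeness}\label{sec.completeness}

The idea is to retain only two properties of the canonical model. They suffice for
the epistemic cases of the truth lemma, and they are inherited by updated models, so
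that the induction hypothesis remains available after an announcement.

\begin{definition}[Labelling]
A {\em labelling} of a model $\M=\lr{S,\{R_i\mid i\in\Ag\},V}$ is a function $\ell$
assigning a maximal consistent theory to each state, such that for all $s$, $p$, $i$
and all $\phi\in\LUT$:
\begin{itemize}
\item[(L1)] $p\in\ell(s)$ iff $s\in V(p)$;
\item[(L2)] $K_i\phi\in\ell(s)$ iff $\phi\in\ell(t)$ for all $t$ with $sR_it$.
\end{itemize}
\end{definition}

\begin{definition}[Canonical Model]
The states of $\M^c$ are the maximal consistent theories. We put $xR^c_iy$ iff
$x/K_i\subseteq y$, and $x\in V^c(p)$ iff $p\in x$.
\end{definition}

\begin{proposition}\label{prop.canonical}
$\M^c$ is a model, and the identity function is a labelling of it.
\end{proposition}

\begin{proof}
Since $\bot\notin\Thm$ by soundness, Lemma~\ref{lem.lindenbaum} provides a state. The
relations are reflexive by T. Condition (L1) and the left-to-right half of (L2) hold
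by definition. The other half is Lemma~\ref{lem.lindenbaum} for $x/K_i$, which is a
theory by Prop.~\ref{prop.prefix}.
\end{proof}

We come to the key step. Note that it concerns membership in labels only, and assumes
nothing about where $\psi$ is true.

\begin{proposition}\label{prop.update}
Let $\ell$ be a labelling of $\M$ and let $\psi\in\LUT$. Put
$S'=\{s\in S\mid\psi\in\ell(s)\}$, and $\ell'(s)=\ell(s)/[\psi]$ for $s\in S$.
\begin{itemize}
\item[(a)] If $s\notin S'$, then $\ell'(s)$ contains every formula.
\item[(b)] If $S'\neq\emptyset$, then $\ell'$, taken on $S'$, is a labelling of the
restriction of $\M$ to $S'$.
\end{itemize}
\end{proposition}

\begin{proof}
Each $\ell'(s)$ is a theory by Prop.~\ref{prop.prefix}. Since $\ell(s)$ contains AN,
we have for all $\phi$:
\[
\neg\phi\in\ell'(s)\iff s\notin S'\text{ or }\phi\notin\ell'(s).
\]
If $s\notin S'$, this gives $\neg\top\in\ell'(s)$, and (a) follows. Now let
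$s\in S'$. Then $\ell'(s)$ contains exactly one of $\phi$ and $\neg\phi$ for each
$\phi$, so it is maximal and consistent. By AP it contains the same variables as
$\ell(s)$, which gives (L1). For (L2),
\[
\begin{array}[b]{llll}
K_i\phi\in\ell'(s)
 & \iff & K_i[\psi]\phi\in\ell(s) & \text{by AK, as }\psi\in\ell(s)\\
 & \iff & \phi\in\ell'(t)\text{ for all }t\in S\text{ with }sR_it
        & \text{by (L2) for }\ell\\
 & \iff & \phi\in\ell'(t)\text{ for all }t\in S'\text{ with }sR_it
        & \text{by (a).}
\end{array}\qedhere
\]
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
Let $\phi\in\LUT$. For every model $\M$, labelling $\ell$ of $\M$ and state $s$,
\[
\M,s\vDash\phi\iff\phi\in\ell(s).
\]
\end{lemma}

\begin{proof}
Call a formula {\em good} if it has the stated property. We show that the good
formulas are closed under each clause of the grammar.
\begin{itemize}
\item {\em Variables, $\neg$, $\land$ and $K_i$.} Variables are good by (L1).
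Negations and conjunctions of good formulas are good because labels are maximal
consistent theories. If $\phi$ is good, then so is $K_i\phi$, by (L2). In particular,
every formula of $\EL$ is good.

\item {\em Announcements.} Let $\psi$ and $\phi$ be any good formulas. Given $\M$,
$\ell$ and $s$, take $S'$ and $\ell'$ as in Prop.~\ref{prop.update}. As $\psi$ is
good, $S'$ is the set of states where $\psi$ is true. If $s\notin S'$, then
$[\psi]\phi$ is true at $s$, and it belongs to $\ell(s)$ by (a). If $s\in S'$, then
$\ell'$ labels $\M|_\psi$ by (b), and as $\phi$ is good,
\[
\M,s\vDash[\psi]\phi\iff\M|_\psi,s\vDash\phi\iff\phi\in\ell'(s)
\iff[\psi]\phi\in\ell(s).
\]

\item {\em Unknowable truths.} Let $\phi$ be good. By the two preceding items,
$U_i^\psi\phi=\phi\land[\psi]\neg K_i\phi$ is good for every $\psi\in\EL$. Comparing
\eqref{eq.sem} with~\eqref{eq.syn}, we see that $U_i\phi$ is good.\qedhere
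\end{itemize}
\end{proof}

This yields the main theorem of~\cite{Fan}.

\begin{theorem}
For every $\phi\in\LUT$, we have $\vdash\phi$ iff $\vDash\phi$. In other words,
$\SLUT$ is sound and complete over the class of reflexive frames.\footnote{In
\cite{Fan} frames are reflexive by definition, so this class is there called the
class of all frames.}
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. If $\phi\notin\Thm$, then by
Lemma~\ref{lem.lindenbaum} some state $y$ of $\M^c$ omits $\phi$. By
Prop.~\ref{prop.canonical} and Lemma~\ref{lem.truth}, $\M^c,y\nvDash\phi$.
\end{proof}

\section{Conclusion and Discussion}\label{sec.conclusion}

We have reproved the soundness and completeness of $\SLUT$ over reflexive frames. A
single fact, that labellings can be updated, replaces both the complexity order and
the separate treatment of $[\psi]p$, $[\psi]\neg\chi$, $[\psi](\chi\land\delta)$,
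$[\psi]K_i\chi$, $[\psi][\chi]\delta$ and $[\psi]U_i\chi$. It does not matter that
$U_i^\psi\phi$ may be much longer than $U_i\phi$, since it is built from $\phi$ and
variables by operations already known to preserve goodness.

The completeness argument never appeals to AC or AA. It therefore applies word for
word to the system without these two axioms, and since they are valid, they are
derivable from the rest of $\SLUT$. Dependencies of this kind in public announcement
logic are studied in~\cite{WangCao}.

Finally, the truth lemma uses the operator $U_i$ only through~\eqref{eq.sem}
and~\eqref{eq.syn}. With $\Box\phi$ and $[\psi]\phi$ in place of $U_i\phi$ and
$U_i^\psi\phi$, the same argument proves the truth lemma for the infinitary system of
APAL in~\cite{BvD}. We have not examined logics whose quantifiers range over other
kinds of update.

\end{document}
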